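# On Identifying Deterministic Clusters without Exact Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A variable that is a noise-free function of its causes breaks the faithfulness assumption on which most causal discovery rests. For general functional models, the best available guarantee leaves the edges inside a deterministic cluster unidentified, and it needs an exponential search for the sparsest graph. We remove both restrictions for generic nonlinear mechanisms. Our method, Free-Cut Search (FCS), trusts a functional dependence only when its inputs have a joint density. It has three phases: (1) find the small sets of variables that have a density, (2) orient the deterministic relations, and (3) remove the noisy variables one at a time.

Let $k$ bound the in-degree. From $n$ samples, the first two phases recover every observed, nonredundant parent set of a deterministic variable, with error probability $\exp(-cn/\log^k n)$. They use no independence tests and remain correct under hidden confounding. When all $d$ variables are observed, the third phase recovers the whole skeleton and every identifiable direction from $O(d^{k+2})$ independence tests. In particular, it orients every edge that touches a deterministic variable. Finally, we prove that our distributional assumptions hold almost surely after an arbitrarily small Gaussian-process perturbation of the mechanisms. Exactly invertible relations, such as linear ones, are not covered.

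## 1 Introduction

Data sets often contain quantities that are computed from other quantities or tied to them by a physical law. Conditioning on the inputs of such a relation makes its output constant. This creates independences that the causal graph does not display, so the guarantees of PC [1] and GES [2] no longer apply.

On the constraint-based side, D-separation [3] reads the additional independences from a known graph, and it has recently been extended to bipartite causal models [4]. Several algorithms add tests or rules for functional dependence to a standard search [5–8].

On the score-based side, Li et al. [9] observed that exact search tolerates determinism under the sparsest Markov representation (SMR) assumption [10]. Their algorithm, DGES, confines exact search to the deterministic cluster and its neighbors. Their guarantee covers the edges outside the cluster and those crossing its boundary, under SMR and a bound on the number of parents drawn from each deterministic relation. They name two limitations: the skeleton and directions inside the cluster are not identified, and exact search is expensive. They expect that removing the first requires strong assumptions on the functional model.

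Existing orientation results do use special structure, such as linear mechanisms with non-Gaussian sources [11], or two variables together with a postulate relating the mechanism to its input distribution [12]. It has long been noticed that a non-invertible function suggests a direction [13]. In a network this cue can mislead, because several non-invertible effects can jointly determine their cause.

**Contributions.** First, we identify and orient deterministic relations without a parametric model, with a finite-sample error bound, and in the presence of hidden variables (Theorem 2). Second, we determine exactly what is identifiable about the whole graph, and we recover it in polynomial time for bounded in-degree, however large or overlapping the clusters are (Theorem 3). Neither SMR nor the parent bound of [9] is needed. Third, we show that our distributional assumptions are generic (Theorem 4).

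**Paper organization.** Section 2 gives the model and the main idea. Section 3 describes FCS, and Section 4 states the guarantees. Section 5 works through examples, and Section 6 discusses limitations. Further related work and all proofs are in the Appendix.

## 2 Causal Discovery with Irreversible Relations

### 2.1 Model and Assumptions

Let $\mathcal G$ be a DAG on a set $V$ of $d$ nodes, with real variables $X_v$, joint law $\mathbb P$, and parent sets $\mathrm{PA}_v$. The nodes are split into *noisy* nodes $N$ and *deterministic* nodes $D$. Each $v\in D$ has at least one parent and satisfies
$$X_v=f_v(X_{\mathrm{PA}_v}),$$
where $f_v$ is $C^1$ and its gradient grows at most polynomially. The deterministic cluster consists of $D$ and its parents. We observe a subset $O\subseteq V$ and do not know $D$.

**Terminologies.** We write $S\mapsto v$ if $X_v$ is almost surely a measurable function of $X_S$.

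The *closure* $\langle S\rangle$ is the smallest superset of $S$ that contains every deterministic node whose parents it contains. If $v\in\langle S\rangle$, composing mechanisms gives $X_v=F(X_S)$, where $F$ is $C^1$ and its gradient grows at most polynomially.

A set $T$ is *free* if there are $|T|$ vertex-disjoint directed paths from $N$ to $T$, with trivial paths allowed. Each path can be shortened so that only its first node is noisy. Thus closure and freeness depend only on $D$ and the edges into $D$.

**Assumption 1 (Irreversibility).** *For every free $T$, the vector $X_T$ has a Lebesgue density, and $T\mapsto v$ only if $v\in\langle T\rangle$.*

For a single relation $Y=f(X)$, this says that $X$ and $Y$ each have a density and that $X$ cannot be recovered from $Y$. The assumption depends only on the null sets of $\mathbb P$. It is all that we need in order to orient the deterministic relations. For the rest of the graph we use two more assumptions.

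**Assumption 2 (Markov, with Nonredundant Parents).** *$\mathbb P$ is Markov to $\mathcal G$, and every parent set is free.*

The second half follows from SMR. If $\mathrm{PA}_v$ is not free, Menger's theorem gives a smaller set $K$ of ancestors with $\mathrm{PA}_v\subseteq\langle K\rangle$. Replacing $\mathrm{PA}_v$ by $K$ then produces the same distribution from a sparser graph.

A walk may repeat nodes. It is *active given $C$* if its collider occurrences lie in $C$ and all its other occurrences, including its ends, lie outside $C$. Such walks characterize d-connection [14]. We allow the one-node walk from $a$ to itself. We write $a\perp b\mid T$ for conditional independence of $X_a$ and $X_b$ given $X_T$, so $a\perp a\mid T$ means $T\mapsto a$.

**Assumption 3 (Faithfulness on Free Sets).** *If $T$ is free and $a\perp b\mid T$, then no walk between $a$ and $b$ is active given $\langle T\rangle$.*

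Since $X_T$ and $X_{\langle T\rangle}$ carry the same information, Assumptions 2 and 3 give, for every free $T$,
$$a\perp b\mid T\iff\text{no walk between $a$ and $b$ is active given }\langle T\rangle. \tag{1}$$
The right side is D-separation [3]. Nothing is assumed about conditioning sets that are not free.

### 2.2 Failure of Functional Dependence and of Sparsity

**Example 1.** Let $X$ be Gaussian, $Y_1=X^2$ and $Y_2=(X-1)^2$. Neither effect determines $X$, but $X=(Y_1-Y_2+1)/2$. Taking minimal determining sets as parents would therefore make $Y_1$ and $Y_2$ causes of $X$. This behavior is typical: $m+1$ generic functions of $m$ variables determine them almost surely [15].

**Example 2.** Consider $X\to Y\to Z$, where $X$ is Gaussian, $Y=X^2$, and $Z$ is noisy. The fork $Y\leftarrow X\to Z$ is also Markov and has as many edges. SMR fails, and counting edges cannot find the parent of $Z$.

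### 2.3 Intuitive Solution: Free Cuts

In Example 1, the misleading inputs $(Y_1,Y_2)$ lie on a curve. We therefore discard inputs that have no joint density. Among the determining sets that remain, we take the least informative one.

A *free cut* of $v$ is a free set $T\subseteq O\setminus\{v\}$ with $v\in\langle T\rangle$.

**Lemma 1 (Nearest Free Cut).**

*(i) Free sets with the same closure are equal.*

*(ii) If $v$ has a free cut, it has a unique free cut $T_v$ such that $T_v\subseteq\langle T\rangle$ for all its free cuts $T$. This cut has minimum size and consists of ancestors of $v$.*

*(iii) Noisy nodes have no free cut. If $v\in D$ and $\mathrm{PA}_v$ is free and observed, then $T_v=\mathrm{PA}_v$.*

**Remarks:** The proof is in Appendix A2.1. Preferring the least informative parents will also resolve Example 2.

## 3 Free-Cut Search (FCS)

> **Algorithm 1** FCS: Free-Cut Search
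>
> **Input:** i.i.d. samples $X^{(1)},\dots,X^{(n)}$ of $X_O$, a bound $k\ge1$, and, for Phase 3, an independence oracle.
>
> 1. *(Phase 1: Detect Free Sets)* Apply the spread test to each nonempty $T\subseteq O$ with $|T|\le k$.
> 2. *(Phase 2: Orient Deterministic Relations)* Use the slope test to find nearest free cuts. Make each cut the parent set of its node.
> 3. *(Phase 3: Remove Noisy Nodes)* Let $R$ be the set of nodes with no cut. While $R\neq\emptyset$, choose any removable pair $(v,T)$, make $T$ the parent set of $v$, and delete $v$ from $R$.

### 3.1 Free Set Detection

Let $h=1/\log n$, and partition $\mathbb R^T$ into cubic cells of side $h$. The *spread test* rejects $T$ if some collection of at most $h^{1/2-|T|}$ cells contains at least half of the points $X_T^{(i)}$. Otherwise it accepts $T$. This is decided by sorting the occupied cells by their counts.

### 3.2 Orientation of Deterministic Relations

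For an accepted set $T$ and a node $v\in O$, the pair $(T,v)$ passes the *slope test* if, for all $i,j$,
$$|X_v^{(i)}-X_v^{(j)}|\le(\log n)\,e^{|X_T^{(i)}|+|X_T^{(j)}|}\,|X_T^{(i)}-X_T^{(j)}|. \tag{2}$$
Let $\mathcal T_v$ consist of the accepted sets $T\not\ni v$ for which $(T,v)$ passes. We return a set $T^*\in\mathcal T_v$ such that $(T,t)$ passes for all $T\in\mathcal T_v$ and $t\in T^*$. If there is no such set, we return no cut for $v$.

### 3.3 Removal of Noisy Nodes

When all variables are observed and parent sets are free, Phase 2 supplies $D$ and its parents, so closures and free sets are known. Write $R-v$ for $R\setminus\{v\}$.

**Definition 1 (Removable Pair).** *Let $v\in R$, and let $T\subseteq\langle R-v\rangle$ be free with $|T|\le k$. The pair $(v,T)$ is removable if*

- *(R1) $v\perp a\mid T$ for every $a\in\langle R-v\rangle$,*

*and, for every free $U\subseteq\langle R\rangle$ with $|U|\le k$:*

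- *(R2) if $v\notin\langle U\rangle$, then $a\perp v\mid U$ implies $a\perp w\mid U$, for all $a\in\langle R\rangle$ and $w\in T$;*
- *(R3) if $v\in\langle U\rangle$, then no $w,w'\in T\setminus\langle U\rangle$ satisfy $w\perp w'\mid U$.*

The last noisy node in a causal order satisfies these conditions with its true parents. We will prove that every other removable pair is also a safe choice, so the algorithm never backtracks.

## 4 Identifiability Conditions

**Theorem 2 (Identifiability of Deterministic Relations).** *Suppose Assumption 1 holds, and let $O\subseteq V$ be arbitrary. There are $c>0$ and $n_0$, depending on the model and on $k$, such that for $n\ge n_0$ the following holds with probability at least $1-\exp(-cn/\log^k n)$. Phases 1 and 2 return $T_v$ for every $v\in O$ that has a free cut of size at most $k$, and they return nothing else. Consequently:*

*(i) Every returned arrow points from an ancestor to a descendant. Each returned relation $X_v=F(X_{T_v})$ remains true when $X_{T_v}$ is set by intervention.*

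*(ii) Every observed deterministic node whose parent set is observed, free, and of size at most $k$ receives exactly its true parents.*

*The two phases take $d^{O(k)}n^2$ arithmetic operations.*

**Remarks:** The proof is in Appendix A2.2. The noisy variables need not satisfy any Markov or faithfulness condition. Hidden confounding is allowed, and so is any selection rule whose acceptance probability is everywhere positive.

Let $[\mathcal G]$ be the set of DAGs that have the same skeleton and v-structures as $\mathcal G$, the same set $D$, and the same parents for every node of $D$.

**Theorem 3 (Complete Identifiability).** *Suppose $O=V$, Assumptions 1–3 hold, and all in-degrees are at most $k$.*

*(i) On the event of Theorem 2, FCS returns a member of $[\mathcal G]$. Phase 3 uses $O(d^{k+2})$ independence queries, each conditioning on at most $k$ variables, and time $d^{O(k)}$.*

*(ii) The graphs that generate $\mathbb P$ under Assumptions 1–3 are exactly the members of $[\mathcal G]$.*

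**Remarks:** The proof is in Appendix A2.3. Every edge with an endpoint in $D$ has the same direction throughout $[\mathcal G]$. Applying Meek's rules [16] with these edges as background knowledge gives all other invariant directions. By (ii), no method can identify more under these assumptions.

We now show that Assumptions 1 and 3 are typical. Fix any $\mathcal G$ and $D$. For $v\in D$, take any $C^2$ function $m_v$ with bounded first and second derivatives, such as zero, a linear function, or a tanh network. For $v\in N$, take any positive continuous conditional density $q_v(x_v\mid x_{\mathrm{PA}_v})$.

Let the $W_v$ be independent centered Gaussian fields with covariances $\tau_v^2\exp(-|x-y|^2/2\lambda_v^2)$, where $\tau_v,\lambda_v>0$. With $\sigma(w)=1/(1+e^{-w})$, define
$$f_v=m_v+W_v\quad(v\in D),\qquad p_v(x_v\mid x_{\mathrm{PA}_v})\propto q_v(x_v\mid x_{\mathrm{PA}_v})\,\sigma\big(W_v(x_v,x_{\mathrm{PA}_v})\big)\quad(v\in N). \tag{3}$$

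**Theorem 4 (Genericity).** *Almost every draw of $(f_v)_{v\in D}$ has the following properties.*

*(i) Assumption 1 holds for every law of $X_N$ with a positive density.*

*(ii) For almost every $(W_v)_{v\in N}$, the network (3) satisfies Assumption 3.*

**Remarks:** The proof is in Appendix A2.4. The amplitudes $\tau_v$ may be arbitrarily small. Combined with Theorem 3, this shows that for every graph with free parent sets, almost every model (3) identifies $[\mathcal G]$.

## 5 Examples

The results of this paper are theoretical, and we report no experiments. Three small cases show how FCS behaves.

**Effects that determine their cause.** In Example 1, the only nonempty free sets are the singletons. Phase 1 rejects $\{Y_1,Y_2\}$, and Phase 2 returns $Y_1\leftarrow X\to Y_2$. If $X$ is hidden, it correctly returns no arrow.

**A tie in sparsity.** In Example 2, $X\perp Z\mid Y$, although $Y$ determines neither $X$ nor $Z$. Hence the pairs $(Z,\{X\})$ and $(X,\{Z\})$ both violate (R2) with $U=\{Y\}$. Under Assumption 3, FCS returns the true chain.

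**A case outside the guarantee of DGES.** Let $X_3=f(X_1,X_2)$, and let a noisy $X_4$ have parents $X_2$ and $X_3$, as in [9, Figure A3(b)]. For linear $f$, any two of $X_1,X_2,X_3$ serve equally well as parents of $X_4$. For almost every model (3), the graph is fully identified, because $[\mathcal G]$ has one member.

## 6 Discussions and Conclusion

**Limitations.** Assumption 1 excludes relations that can be solved for an input. These include linear relations and the body mass index, which is linear on the logarithmic scale. Some exclusion is necessary: if $X_3=X_1+X_2$ with generic correlated Gaussian inputs, any of the three variables could be the derived one. Our theorems therefore do not replace those of [9] on such models.

The constants in Theorem 2 are not uniform. For a small perturbation of an invertible mechanism, the evidence for a direction may lie far in the tails, and the required sample may be enormous. Phase 3 is analyzed with an independence oracle and without hidden variables.

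**Conclusion.** For generic nonlinear mechanisms, deterministic relations can be identified under weaker assumptions than the rest of the graph. Once they are known, everything else that is identifiable follows from low-order independence tests, with no exact search.

# Appendix

## A1 Related Works

Faithfulness is known to be typical in linear Gaussian, discrete and nonparametric networks [1, 17, 18]. Those results vary all conditional distributions, so they do not describe models in which specified nodes stay noise-free. Our last step in proving Theorem 4 follows their strategy of constructing one dependent model and continuing it analytically. It also uses the stability of conditional dependence in total variation [19]. The additional difficulty here is to construct that model while the deterministic mechanisms are held fixed.

Free sets are the independent sets of a strict gammoid. The submodular argument in Lemma 1 is the standard one for Hrushovski's predimension [20]. Learning a graph by removing one variable at a time appears, without determinism, in [21]. Our analysis of removal uses Chickering's covered edges [22].

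## A2 Proofs

Call $A$ *closed* if $\langle A\rangle=A$. A deterministic node outside a closed set has a parent outside it. Following such parents gives two facts for closed $A$.

- **(B1)** Every $v\notin A$ ends a directed path that avoids $A$, starts in $N$, and has no other noisy node.
- **(B2)** Every $v\in\langle T\rangle\setminus A$ ends a directed path that avoids $A$ and starts in $T$.

By (B1) and induction, $v\in\langle S\rangle$ if and only if $S$ meets every directed path from $N$ to $v$. Menger's theorem therefore gives
$$T\text{ is free}\iff |K|\ge|T|\text{ whenever }T\subseteq\langle K\rangle. \tag{4}$$
Adding to a free set a noisy node that is not one of its ancestors keeps it free, since we can add a trivial path.

### A2.1 Proof of Lemma 1

Put $\partial A=\{v\in A: v\in N\text{ or }\mathrm{PA}_v\not\subseteq A\}$ and
$$\delta(A)=|\partial A|=|A|-\#\{v\in D:\{v\}\cup\mathrm{PA}_v\subseteq A\}.$$
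The function $\delta$ is submodular. Also $A\subseteq\langle\partial A\rangle$ and $\partial\langle S\rangle\subseteq S$. For free $T$, (4) then gives $\partial\langle T\rangle=T$, which proves (i). It also gives $\delta(A)\ge|T|$ for all $A\supseteq T$. Hence, for every $A$,
$$\delta(A\cap\langle T\rangle)\le\delta(A)+\delta(\langle T\rangle)-\delta(A\cup\langle T\rangle)\le\delta(A). \tag{5}$$

Let $T_1,T_2$ be free cuts of $v$. Put $C=\langle T_1\rangle\cap\langle T_2\rangle$ and $T=\partial C$. Since $C$ is closed, $\langle T\rangle=C\ni v$. A node of $C$ outside $T_1\cup T_2$ is deterministic and has all its parents in $C$. So $T\subseteq T_1\cup T_2\subseteq O\setminus\{v\}$.

If $T\subseteq\langle K\rangle$, two applications of (5) give
$$|T|=\delta(\langle K\rangle\cap C)\le\delta(\langle K\rangle)\le|K|.$$
Thus $T$ is a free cut of $v$. The closures of free cuts are therefore closed under intersection, so there is a least one. By (i), it comes from a unique cut $T_v$, which has minimum size by (4). A non-ancestor of $v$ could be deleted from $T_v$, so it contains none. This proves (ii).

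If $v\in\langle T\rangle\setminus T$, then $v\in D$ and $\mathrm{PA}_v\subseteq\langle T\rangle$. This proves (iii). ∎

### A2.2 Proof of Theorem 2

We bound the error of each test for large $n$. Constants may depend on the model.

**Spread test, $T$ not free.** By (4), $X_T=F(X_K)$ with $|K|\le|T|-1$. Choose a cube that contains $X_K$ with probability at least $3/4$. Since $F$ is Lipschitz on it, its image meets $O(h^{1-|T|})$ cells. For large $n$ this is fewer than $h^{1/2-|T|}$. By Hoeffding's inequality, $T$ is rejected except with probability $e^{-n/8}$.

**Spread test, $T$ free.** Choose a cube $Q$ that contains $X_T$ with probability at least $0.9$. A union $B$ of at most $h^{1/2-|T|}$ cells has volume at most $h^{1/2}$. Since $X_T$ has a density, all such unions have probability at most $0.1$ for large $n$. Thus $B\cup Q^c$ contains half the sample with probability at most $e^{-0.18n}$.

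There are only $2^{O(\log^k n)}$ sets of the form $B\cup Q^c$. A union bound shows that $T$ is accepted except with probability $e^{-cn}$.

**Slope test, $v\in\langle T\rangle$.** Here $X_v=F(X_T)$, and polynomial growth of $\nabla F$ gives
$$|F(x)-F(y)|\le Ce^{|x|+|y|}|x-y|.$$
So (2) holds as soon as $\log n\ge C$.

**Slope test, $T$ free and $v\notin\langle T\rangle$.** By Assumption 1, the conditional law of $X_v$ given $X_T$ is nondegenerate with positive probability. Hence there are rationals $r<r'$, a number $\gamma>0$, and a bounded set $E$ with $\mathbb P(X_T\in E)>0$ on which
$$\mathbb P(X_v\le r\mid X_T)\ge\gamma\quad\text{and}\quad\mathbb P(X_v\ge r'\mid X_T)\ge\gamma.$$

Partition $E$ by a grid of mesh $c_1/\log n$. Some part has probability at least $c_2/\log^k n$. If $c_1$ is small enough, two sample points in this part with $X_v\le r$ and $X_v\ge r'$ violate (2). Such points exist except with probability $2\exp(-\gamma c_2n/\log^k n)$.

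A union bound over the finitely many tests gives the stated probability. When all tests are correct, $\mathcal T_v$ is the set of free cuts of $v$ of size at most $k$. By Lemma 1, the selected cut is $T_v$, and the claims about ancestors and parents follow. The function $F$ is a composition of mechanisms in $\langle T_v\rangle\setminus T_v$, which an intervention on $T_v$ leaves intact. The operation count follows by enumerating the sets and the pairs of samples. ∎

### A2.3 Proof of Theorem 3

**Step 1: Every member of $[\mathcal G]$ satisfies the assumptions.** An edge $v\to u$ is *covered* if $\mathrm{PA}_u=\mathrm{PA}_v\cup\{v\}$. We use three classical facts [22, 23]:

- Two DAGs have the same d-separations exactly when they have the same skeleton and v-structures.
- Reversing a covered edge gives a DAG with the same d-separations.
- Two such DAGs are joined by a sequence of covered reversals that uses only edges on which they differ.

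Members of $[\mathcal G]$ are therefore joined by covered reversals between noisy nodes. Such a reversal changes neither closures nor free sets. It replaces the parent sets $S$ and $S\cup\{v\}$ by $S$ and $S\cup\{u\}$. The last set is free, because $u$ is noisy and is not an ancestor of $S$.

Hence every member of $[\mathcal G]$ has in-degree at most $k$, generates $\mathbb P$ with the same $f_v$, and satisfies Assumptions 1–3 and (1).

**Step 2: The invariant.** By Theorem 2, Phase 3 starts with $R=N$ and the correct parents for $D$. We maintain the following statement.

> Some $\mathcal H\in[\mathcal G]$ agrees with all parent sets assigned so far, and $\langle R\rangle$ is ancestral in $\mathcal H$.

Initially we take $\mathcal H=\mathcal G$. Below, parents refer to $\mathcal H$, and $C_x=\langle\mathrm{PA}_x\rangle$.

The noisy nodes of $\langle R\rangle$ are exactly $R$. For $v\in R$, every non-descendant of $v$ in $\langle R\rangle$ lies in $\langle R-v\rangle$, because all its noisy ancestors do. In particular, $\mathrm{PA}_v\subseteq\langle R-v\rangle$.

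Call $v$ *last* if it has no descendant in $R-v$. In that case, directed paths from $v$ avoid $R-v$. So $\langle R-v\rangle$ is exactly the set of non-descendants of $v$ in $\langle R\rangle$, and it is ancestral.

**Step 3: A removable pair exists.** Take a last node $v$ and $T=\mathrm{PA}_v$. The Markov property gives (R1). If $v\notin\langle U\rangle$, an active walk from $a$ to $w\in T$ extends by $w\to v$, which gives (R2). If $v\in\langle U\rangle$ and $w,w'\in T\setminus\langle U\rangle$, the walk $w\to v\leftarrow w'$ is active, which gives (R3).

**Step 4: Every removable pair preserves the invariant.** Let $(v,T)$ be removable. Since $v\notin\langle T\rangle$, conditions (R1) and (1) give
$$\mathrm{PA}_v\subseteq\langle T\rangle. \tag{6}$$
We use induction on the number of descendants of $v$ in $R-v$.

Suppose $v$ is last. Each $w\in T$ is then a non-descendant of $v$, so $w\perp v\mid\mathrm{PA}_v$. Applying (R2) with $a=w$ gives $w\perp w\mid\mathrm{PA}_v$, that is, $w\in C_v$. Together with (6), this yields $\langle T\rangle=C_v$. Lemma 1(i) gives $T=\mathrm{PA}_v$, and the invariant is preserved.

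Otherwise, let $u$ be the first descendant of $v$ in $R-v$ in a topological order. A directed path from $v$ to $u$ has only deterministic interior nodes. These lie outside $\langle R-v\rangle$, and so outside $\langle T\rangle$. By (R1), $u\in\langle T\rangle$. Since $u$ is noisy, $u\in T$. We show that $v\to u$ is a covered edge.

*(a) $v\in C_u$.* The Markov property gives $u\perp v\mid\mathrm{PA}_u$. If $v\notin C_u$, then (R2) with $U=\mathrm{PA}_u$ and $a=w=u$ gives $u\in C_u$. This is impossible for a noisy node.

*(b) $\mathrm{PA}_v\subseteq C_u$.* Suppose $p\in\mathrm{PA}_v\setminus C_u$. By (6) and (B2), some $w\in T\setminus C_u$ equals $p$ or is an ancestor of $p$. It is a non-descendant of $u$, so $u\perp w\mid\mathrm{PA}_u$. By (a), this contradicts (R3).

*(c) $\mathrm{PA}_u\subseteq C$, where $C=\langle\mathrm{PA}_v\cup\{v\}\rangle$.* Suppose $p\in\mathrm{PA}_u\setminus C$. By (B1), a directed path that avoids $C$ leads from a noisy node $a$ to $p$. The node $a$ lies in $R-v$ and precedes $u$, so it is a non-descendant of $v$. Hence $a\perp v\mid\mathrm{PA}_v$. But the path, extended by $p\to u$, is active given $C_v$. This contradicts (R2) with $U=\mathrm{PA}_v$ and $w=u$.

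By (a)–(c), the free sets $\mathrm{PA}_u$ and $\mathrm{PA}_v\cup\{v\}$ have the same closure, so they are equal. Reverse $v\to u$. The new graph still witnesses the invariant, and $v$ has fewer descendants in $R-v$. Removability does not depend on $\mathcal H$, so the induction applies.

**Step 5: Conclusion.** When $R$ is empty, the output is $\mathcal H\in[\mathcal G]$. Every query has the form $a\perp b\mid U$ with $|U|\le k$, so there are $O(d^{k+2})$ distinct queries. Enumerating $v,T,U$ in each round takes time $d^{O(k)}$. This proves (i).

Step 1 proves one inclusion in (ii). For the other, run FCS with $k=d$, correct test results, and a fixed tie-breaking rule. Its output depends only on $\mathbb P$. That output lies in $[\mathcal G']$ for every $\mathcal G'$ that generates $\mathbb P$ under the assumptions. Hence $[\mathcal G']=[\mathcal G]$. ∎

### A2.4 Proof of Theorem 4

We first show that random mechanisms contain an approximate translate of every prescribed local pattern. We then design a pattern that carries dependence along a given active walk. A zero–one argument completes the proof.

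We use three standard properties of each field $W$.

- **(G1)** Its paths are smooth, and its gradient at a point is a nondegenerate Gaussian vector. The supremum of $|\nabla W|$ on a unit cube has finite mean. By stationarity and Borel–Cantelli, $\nabla W$ almost surely grows at most polynomially, so the $f_v$ fit Section 2.1.
- **(G2)** For every cube $K$, its law has full support in $C^1(K)$. Indeed, the support is the closure of the reproducing kernel Hilbert space [24], which contains $e^{-|x|^2/2\lambda^2}$ times every polynomial [25]. For the same reason, finite linear combinations of kernel sections are dense among continuous functions under locally uniform convergence.
- **(G3)** It is mixing: fixed events concerning $W(t+\cdot)|_K$ and $W(t'+\cdot)|_K$ become asymptotically independent as $|t-t'|\to\infty$. To see this, approximate them by events involving finitely many values, whose cross-covariances tend to zero.

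**Lemma 5 (Recurrence).** *Fix $C^1$ functions $g_v$ and cubes $K_v$ for $v\in D$, and fix $\varepsilon>0$. Almost surely there is $t\in\mathbb R^V$ such that*
$$\|f_v(t_{\mathrm{PA}_v}+\cdot)-t_v-g_v\|_{C^1(K_v)}<\varepsilon\qquad\text{for all }v\in D. \tag{7}$$

**Proof.** Each shift $t_v$ affects both the output of $f_v$ and the inputs of its children, so the conditions cannot be met separately. We use a second-moment argument.

For $s\in\mathbb R^V$, define $t(s)$ in topological order by $t_v=s_v$ on $N$ and $t_v=m_v(t_{\mathrm{PA}_v})+s_v$ on $D$. Condition (7) asks that $W_v(t_{\mathrm{PA}_v}+\cdot)$ be within $\varepsilon$ of
$$s_v+g_v-\big[m_v(t_{\mathrm{PA}_v}+\cdot)-m_v(t_{\mathrm{PA}_v})\big].$$

Restrict $s_v$ to an interval $[0,L_v]$. By the derivative bounds on $m_v$ and Arzelà–Ascoli, these targets form a relatively compact subset of $C^1(K_v)$, even as $t_{\mathrm{PA}_v}$ ranges over all values. Take a finite $\varepsilon/2$-net, and assign to each target the first net point within $\varepsilon/2$ of it. Let $E_v(s)$ be the event that $W_v(t_{\mathrm{PA}_v}+\cdot)$ is at distance less than $\varepsilon/2$ from that point.

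Fix $\eta>0$. By stationarity and (G2), $\Pr E_v(s)\ge c_v>0$. The ratio
$$\rho_v(s,s')=\frac{\Pr(E_v(s)\cap E_v(s'))}{\Pr E_v(s)\,\Pr E_v(s')}$$
is always at most $1/c_v$. By (G3), there is $r_v$ such that it is at most $1+\eta$ whenever $|t_{\mathrm{PA}_v}(s)-t_{\mathrm{PA}_v}(s')|\ge r_v$. The constants $c_v$ and $r_v$ depend on $L_v$ but on no other interval length.

Assign each $v\in D$ to one of its parents, and let $D_u$ be the set of nodes assigned to $u$. Put $\bar r_u=\max_{v\in D_u}r_v$, with $\bar r_u=0$ if $D_u$ is empty, and put $M_u=\prod_{v\in D_u}c_v^{-1}$. In reverse topological order, choose $L_u>0$ so that $2\bar r_uM_u/L_u\le\eta$.

Let $s,s'$ be independent and uniform on $\prod_u[0,L_u]$, and define a function of the fields by
$$Z=\mathbb E_s\prod_{v\in D}\frac{\mathbf 1_{E_v(s)}}{\Pr E_v(s)}.$$
Independence of the fields gives $\mathbb EZ=1$ and
$$\mathbb EZ^2=\mathbb E_{s,s'}\prod_{v\in D}\rho_v(s,s')\le\mathbb E_{s,s'}\prod_{u\in V}\Big[(1+\eta)^{|D_u|}+M_u\mathbf 1\{|t_u(s)-t_u(s')|<\bar r_u\}\Big].$$

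The factor for $u$ depends only on coordinates up to $u$. Given the earlier coordinates and $s'_u$, the value $t_u(s)$ is uniform on an interval of length $L_u$. The conditional mean of that factor is therefore at most $(1+\eta)^{|D_u|+1}$. Integrating from the last node to the first gives $\mathbb EZ^2\le(1+\eta)^{2d}$.

By Cauchy–Schwarz, $\Pr(Z>0)\ge(1+\eta)^{-2d}$. When $Z>0$, some $t(s)$ satisfies (7). Let $\eta\to0$. ∎

For Borel functions $\alpha,\beta:\mathbb R\to\{0,1\}$, define
$$\Gamma=\mathbb E\,\big|\mathrm{Cov}(\alpha(X_a),\beta(X_b)\mid X_T)\big|=\int\frac{|p_{11}p_{00}-p_{10}p_{01}|}{p_{00}+p_{01}+p_{10}+p_{11}}\,d\mu. \tag{8}$$
Here $p_{ij}$ is the density of $\mathbb P(\alpha=i,\beta=j,X_T\in\cdot)$ with respect to any dominating measure $\mu$, and $0/0=0$. The integrand is Lipschitz in $(p_{ij})$. Thus $\Gamma$ is continuous under total variation convergence of the law of $(\alpha,\beta,X_T)$. If $\Gamma>0$, then $a\perp b\mid T$ fails.

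**Lemma 6 (Witness).** *Almost every $(f_v)$ has the following property. Let $T$ be free, and let $a,b$ be joined by a walk that is active given $\langle T\rangle$, possibly with $a=b$. Then there are $\alpha,\beta$ and continuous conditional densities $\kappa_v$, $v\in N$, such that $\Gamma>0$ in the network $(f,\kappa)$. Each $\kappa_v$ vanishes for $x_v$ outside a fixed bounded interval.*

**Proof.** There are finitely many triples $(a,b,T)$, so we may fix one.

*A discrete model.* Call an occurrence on the walk a *source* if no edge of the walk points into it. If a source $v$ is deterministic, use (B1) to replace it by a detour
$$v\leftarrow\cdots\leftarrow u\to\cdots\to v,$$
where $u$ is noisy and the detour avoids $\langle T\rangle$. The walk remains active, and now all its sources are noisy.

Give each source occurrence an independent fair bit. An occurrence with one incoming edge copies the bit at the tail of that edge. A collider takes the sum modulo 2 of its two neighbors' bits. The *label* $\ell_v$ is the tuple of bits at the occurrences of $v$, coded as an integer. For $v\in D$, it is a function $\Lambda_v$ of the parents' labels.

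Every collider has a parent outside $\langle T\rangle$, so it belongs to $T$. Thus $\ell_T$ reveals exactly the sums of consecutive source bits. Given $\ell_T$, the bit at the first end of the walk is uniform and determines the bit at the other end. Their conditional covariance is $\pm1/4$.

*A smooth model.* Fix $|T|$ disjoint paths from $N$ to $T$, each containing one noisy node. Let $T'$ be the set of noisy nodes on none of them.

For $v\in D$, choose a $C^1$ function $g_v$ as follows. Whenever $y$ is within $1/3$ in the maximum norm of a vector $\ell$ of parent labels,
$$g_v(y)=\begin{cases}\Lambda_v(\ell)+y_u-\ell_u&\text{if $u\to v$ lies on one of the paths,}\\ \Lambda_v(\ell)&\text{if $v$ lies on none of them.}\end{cases}$$
These neighborhoods are disjoint, so such a function exists. Let $K_v$ be a cube containing them.

Let $\phi$ be a continuous density supported on $[-1/4,1/4]$. For $v\in N$, put
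$$\kappa_v(y_v\mid y)=\sum_i\pi_v(i\mid y)\,\phi(y_v-i).$$
Here $\pi_v(\cdot\mid y)$ is a probability vector on the labels of $v$ that is continuous in $y$ and agrees with the discrete model on the same kind of neighborhoods.

*Transfer to $f$.* By Lemma 5, there are shifts $t^j$ such that
$$f_v^j:=f_v(t^j_{\mathrm{PA}_v}+\cdot)-t_v^j\longrightarrow g_v\quad\text{in }C^1(K_v).$$
Draw the labels $\ell$, and independently draw i.i.d. $z_v\sim\phi$ for $v\in N$. Set $Y_v=\ell_v+z_v$ on $N$ and $Y_v=f_v^j(Y_{\mathrm{PA}_v})$ on $D$.

With $g$ in place of $f^j$, each $Y_v-\ell_v$ is either zero or a coordinate of $z$. Moreover, $z\mapsto Y_{T\cup T'}-\ell_{T\cup T'}$ is then a permutation of coordinates. For large $j$ we therefore have $|Y_v-\ell_v|<1/3$ for all $v$. The labels can be read from $Y$ by rounding, and $Y$ follows the network $(f^j,\kappa)$.

For each fixed $\ell$, the map $z\mapsto Y_{T\cup T'}$ converges in $C^1$ on $[-1/4,1/4]^N$ to an affine isometry. It is eventually injective, and its image eventually contains any given interior point of the limiting cube. The change-of-variables densities converge at these points. By Scheffé's lemma, the law of $(\ell,Y_T)$ converges in total variation.

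Let $\alpha,\beta$ read the two end bits. In the limit, $Y_T-\ell_T$ is independent of $\ell$, so $\Gamma=1/4$. Hence $\Gamma>0$ for some $j$. The vector $X=Y+t^j$ has mechanisms $f$, and translating $\kappa,\alpha,\beta$ completes the construction. ∎

**Proof of Theorem 4(i).** Let $T$ be free, and choose paths and $T'$ as above. At a fixed $x_N$, the Jacobian determinant of $x_N\mapsto x_{T\cup T'}$ is a polynomial in the derivatives $\partial_uf_v(x_{\mathrm{PA}_v})$. This polynomial is nonzero: it equals $\pm1$ when the derivatives are $1$ on the path edges and $0$ elsewhere.

Revealing the fields in topological order and using (G1) shows that these derivatives have a joint density. The determinant is therefore almost surely nonzero. By Fubini's theorem, almost surely it is nonzero for almost every $x_N$. By the inverse function theorem, $X_T$ has a density whenever $X_N$ does.

Now let $v\notin\langle T\rangle$. Lemma 6 with $a=b=v$ gives a law of $X_N$, with a density, under which $X_v$ is not a function of $X_T$. This law is absolutely continuous with respect to every law with a positive density. An almost sure identity $X_v=F(X_T)$ under the latter would also hold under the former. So $T\mapsto v$ fails.

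**Proof of Theorem 4(ii).** Fix $f$, a triple $(a,b,T)$, and $\alpha,\beta,\kappa$ as in Lemma 6. For a tuple $w=(w_v)_{v\in N}$ of continuous functions, let $\mathbb P_w$ be the network (3) with $W_v=w_v$. Put
$$\mathcal Z=\{w:\Gamma(\mathbb P_w)=0\}.$$
It suffices to show that $\mathcal Z$ has Gaussian measure zero.

*The set $\mathcal Z$ is closed and proper.* By dominated convergence and Scheffé's lemma, locally uniform convergence of $w$ implies total variation convergence of $\mathbb P_w$. So $\mathcal Z$ is closed.

Let $H_v(x_{\mathrm{PA}_v})=\max_{x_v}\kappa_v/q_v$, which is continuous. For $\eta>0$, define $w_v$ by
$$\sigma(w_v)=\frac{\kappa_v/q_v+\eta}{H_v+2\eta}.$$
The resulting conditional density is $(\kappa_v+\eta q_v)/(1+\eta)$. For small $\eta$, continuity of $\Gamma$ gives $w\notin\mathcal Z$.

*Lines in bounded directions.* Let $\psi$ be a tuple of bounded continuous functions. Then
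$$\frac{\sigma(w_v+\theta\psi_v)}{\sigma(w_v)}=\frac1{\sigma(w_v)+(1-\sigma(w_v))e^{-\theta\psi_v}}.$$
For complex $\theta$ with $|\mathrm{Im}\,\theta|\,\|\psi\|_\infty<\pi/4$, this ratio has argument in $(-\pi/4,\pi/4)$. Its modulus is bounded above and away from zero, uniformly in $x$ and locally uniformly in $\theta$. The same holds for its conditional average over $x_v$, which is the ratio of normalizing constants. Hence $d\mathbb P_{w+\theta\psi}/d\mathbb P_w$ extends to a holomorphic function of $\theta$ on this strip, with bounds uniform in $x$.

In (8), take $\mu$ to be the law of $X_T$ under $\mathbb P_w$, and compute the $p_{ij}$ from one regular conditional distribution of $\mathbb P_w$. For each $x_T$, the function $p_{11}p_{00}-p_{10}p_{01}$ is then analytic in $\theta$.

Suppose $w+\theta\psi\in\mathcal Z$ for uncountably many real $\theta$. Choose countably many of them with an accumulation point. For $\mu$-almost every $x_T$, the analytic function vanishes at all of these values, and so it vanishes identically. Thus every line in direction $\psi$ either lies in $\mathcal Z$ or meets it in a countable set.

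*Measure zero.* By (G2), there is a countable dense family of tuples $\psi$ whose components are finite linear combinations of kernel sections. These are bounded. Since the complement of $\mathcal Z$ is open and nonempty,
$$\mathcal Z=\bigcup_\psi\mathcal Z_\psi,\qquad \mathcal Z_\psi=\{w\in\mathcal Z:w+\psi\notin\mathcal Z\}.$$
By the preceding paragraph, each line in direction $\psi$ meets $\mathcal Z_\psi$ in a countable set.

The set $\mathcal Z_0$ is empty. Each nonzero $\psi$ is the covariance of $W=(W_v)_{v\in N}$ with a finite linear combination of its values. Gaussian regression therefore gives $W=W'+\xi\psi$, where $\xi$ is a nondegenerate scalar Gaussian independent of $W'$. Conditioning on $W'$ shows that $\mathcal Z_\psi$ is null.

Taking the union over $\psi$, and then over the finitely many triples $(a,b,T)$, proves the theorem. ∎
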